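# A Smoothed Polynomial Bound on the Number of Cuts for Constrained Average Cost Control with Additive Noise in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— A constrained average cost Markov control process (MCP) can be relaxed to a semi-infinite linear program (LP) with $k$ test functions and a penalty $\lambda$, which is then solved by repeatedly adding a most violated constraint. This paper bounds the number of such cuts in advance. Consider additive noise, Fourier test functions and bounded constraint functions, and fix the state dimension and the number of constraints. If the right-hand side is perturbed uniformly at random by at most $\sigma$, the expected number of cuts needed to solve the perturbed LP to accuracy $\varepsilon$ is at most a polynomial in $k$ and $1/\sigma$, times $\log(\lambda/\varepsilon)$. The drift and the costs need only be measurable, and the action space and the noise law are arbitrary. Without perturbation, a polynomial in $k$ times $\log^2(\lambda/\varepsilon)$ suffices, provided that there is at most one constraint, an optimal occupation measure exists, the kernel dominates a fixed multiple of the uniform law, and $\varepsilon$ is at least the error of the relaxation. For arbitrary Borel models and bounded test functions, the expected number of cuts after perturbation is still logarithmic in $\lambda/\varepsilon$, with a factor $(k/\sigma)^{O(k)}$.**

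## I. Introduction

Constrained average cost MCPs on Borel spaces are equivalent, under standard hypotheses, to linear programs over occupation measures [2], [3]. Sutter, Mohajerin Esfahani and Lygeros [1] reduce such a program to a finite one in two steps. The first step keeps $k$ balance equations and penalizes their violation with a weight $\lambda$. The second step selects finitely many state-action pairs, either by random sampling or by a cutting plane iteration. In their experiments the adaptive selection needs far fewer constraints. However, only sampling comes with a guarantee that is available before the computation, and [1] points to the unknown number of iterations as a drawback of the adaptive scheme. Later work gave explicit errors for the first step, for sampling and for a first-order method [4], and for quantized models [5]. The effort in these bounds is polynomial in $1/\varepsilon$.

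The adaptive scheme is the method of Kelley [6] and Cheney and Goldstein [7], known in semi-infinite programming as an exchange method [8]. The published guarantees that we know for it are mainly of two kinds. Covering arguments apply to all Lipschitz problems but give bounds of order $\varepsilon^{-N}$ in $N$ variables [9, Proposition 1], and an example of Nemirovski shows that slow runs exist [10, Section XV.1]. Under smoothness and nondegeneracy hypotheses on the unknown solution, closely related methods eventually converge linearly [11], [12], with an onset and a rate that depend on the instance. Methods that cut at a center of the feasible region have polynomial bounds [13], but they are different algorithms.

The objective here is a bound for the adaptive scheme itself that is polynomial in both $k$ and $\log(\lambda/\varepsilon)$. We prove two. Both are polynomial for Fourier test functions and additive noise, when the state dimension and the number of constraints are fixed.

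- Theorem 4 is a smoothed bound in the sense of Spielman and Teng [14]. Only the right-hand side is perturbed, a device also used in [15]. The expected number of cuts for the perturbed program is linear in $\log(\lambda/\varepsilon)$. No continuity, ergodicity or nondegeneracy is assumed.
- Theorem 8 is a worst-case bound for the unperturbed program, quadratic in $\log(\lambda/\varepsilon)$. It requires at most one constraint, as in [1], a solvable infinite LP, a minorization condition, and an accuracy no finer than that of the first step.

Both allow arbitrary tie-breaking and an inexact search for the most violated constraint. They count iterations and do not bound the cost of that search.

The main idea is the following. A nearly active constraint may have negligible weight in every nearly optimal measure, and many such constraints can slow the method down. Moving the right-hand side slightly toward the coefficient vector of such a constraint gives it a definite weight. This move is a homothety, so it hardly changes the law of a random right-hand side. After the move, the constraints can be counted by the volume of an algebraic variety in a ball. The balls are versions of Macbeath regions, whose use in counting arguments is classical [16]. Covering varieties in terms of their degree goes back to Vitushkin; see [17].

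Section II fixes the notation, and Section III states the program and the algorithm. Section IV contains the bounds. Section V applies them to the LQG problem and shows their limits, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Notation

Let $X$ and $A$ be Borel state and action spaces. Let $\mathbb K\subset X\times A$ be the nonempty measurable set of feasible pairs $z=(x,a)$, and let $Q$ be a stochastic kernel on $X$ given $\mathbb K$. We are given a measurable cost $c:\mathbb K\to\mathbb R_{\ge0}$, bounded measurable constraint functions $d=(d_1,\dots,d_q)$, and levels $\ell\in\mathbb R^q$. For a bounded measurable $u$ on $X$ put
$$\mathsf L^\star u(x,a):=u(x)-\int_X u(y)\,Q(\mathrm dy|x,a).$$
We write $\langle\mu,f\rangle$ for $\int f\,\mathrm d\mu$. The product $a\cdot w=\sum_l a_lw_l$ is bilinear also for complex vectors.

A *variety* is an irreducible algebraic subset of $\mathbb C^M$. Integrals over a variety of complex dimension $D$ are taken over its regular points with respect to $2D$-dimensional volume. We use three classical facts.

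**(F1)** (Lelong's inequality [18, §15].) The part of a $D$-dimensional variety inside a Euclidean ball of radius $R$ centered on the variety has volume at least $\pi^DR^{2D}/D!$.

**(F2)** (Bézout's inequality [19, §8.4].) The intersection of a variety of degree $\Delta$ with an affine subspace has at most $\Delta$ isolated points.

**(F3)** Let $P_0\ne0,P_1,\dots,P_k$ be polynomials of degree at most $R\ge1$ in $j$ variables. The closure of the image of $(P_1/P_0,\dots,P_k/P_0)$ is a variety of dimension at most $j$ and degree at most $R^j$. This follows from Bézout's inequality by pulling back a generic affine subspace of complementary dimension.

## III. Semi-Infinite LP and the Adaptive Scheme

The occupation measure program is
$$\mathsf P:\quad J^\star:=\inf\big\{\langle\mu,c\rangle:\ \mu\in\mathcal P(\mathbb K),\ \mu(\cdot\times A)=\mu Q,\ \langle\mu,d\rangle\le\ell\big\}.$$
Under [1, Assumption 2] it is solvable, and $J^\star$ is the least constrained average cost over policies and initial distributions [1, Theorem 3].

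Fix bounded measurable test functions $u_1,\dots,u_k$ and $\lambda>0$. Put $N:=k+q\ge1$, $M:=N+1$, and
$$g(z):=\big(\mathsf L^\star u_1(z),\dots,\mathsf L^\star u_k(z),-d(z)\big),\qquad p_0:=(0,-\ell),$$
$$\Theta:=\{\theta\in\mathbb R^k\times\mathbb R_{\ge0}^q:\ \|\theta\|_1\le\lambda\}.$$
For $p\in\mathbb R^N$ consider
$$\mathsf D(p):\quad J(p):=\max\big\{\rho+p\cdot\theta:\ \rho\in\mathbb R,\ \theta\in\Theta,\ \ \rho+\theta\cdot g(z)\le c(z)\ \ \forall z\in\mathbb K\big\}.\tag{1}$$
The program $\mathsf D(p_0)$ is $\mathsf D^{(k)}(\lambda)$ of [1], with the two multipliers of each balance equation replaced by their difference. The vector $p$ is the right-hand side of the primal relaxation. Its first $k$ entries are the targets of the balance equations, and the others are the negated constraint levels.

*Assumption 1:* The number $G>0$ satisfies $\|g(z)-p_0\|_\infty\le G$ for all $z\in\mathbb K$, and $c(z_0)\le\lambda G$ for a given $z_0\in\mathbb K$. Moreover $0<\varepsilon\le\lambda G$ and $\kappa\ge1$.

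This assumption only names constants, and it holds throughout.

**Algorithm 1:** Cutting plane method with an inexact search

| | |
|---|---|
| **Step 1:** | Choose a finite set $\mathbb K_1\subset\mathbb K$ containing $z_0$, and set $m=1$. |
| **Step 2:** | Let $(\rho_m,\theta_m)$ be any optimizer of (1) with $\mathbb K$ replaced by $\mathbb K_m$. |
| **Step 3:** | Let $\delta_m:=\sup_{z\in\mathbb K}\{\rho_m+\theta_m\cdot g(z)-c(z)\}$. If $\delta_m<\varepsilon$, stop and return $\rho_m+p\cdot\theta_m$. |
| **Step 4:** | Choose any $z_m$ with $\rho_m+\theta_m\cdot g(z_m)-c(z_m)\ge\delta_m/\kappa$. |
| **Step 5:** | Choose a finite set $\mathbb K_{m+1}\supset\mathbb K_m\cup\{z_m\}$ in $\mathbb K$, increase $m$, and go to Step 2. |

The scheme of [1] has $\kappa=1$ and adds only $z_m$. We call $z_m$ a *cut*. Let $T(p)$ be the supremum of the number of cuts over all runs on $\mathsf D(p)$.

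We record the inequalities that the proofs use. Put
$$v(z):=(g(z),c(z))\in\mathbb R^M,\qquad v_m:=v(z_m),\qquad\hat\theta:=(-\theta,1),\qquad\bar p:=(p,J(p)),$$
and define
$$F(\theta):=\inf_{z\in\mathbb K}\hat\theta\cdot v(z),\qquad s(\theta,v):=\hat\theta\cdot v-F(\theta),\qquad\Gamma(\theta,p):=s(\theta,\bar p).$$
The function $F$ is concave and Lipschitz, and $J(p)=\max_{\Theta}\{F(\theta)+p\cdot\theta\}$. Hence $s(\theta,v(z))\ge0$, the function $\Gamma$ is continuous, and $\min_\Theta\Gamma(\cdot,p)=0$.

Since $\delta_m=\rho_m-F(\theta_m)$, the iterate violates the constraint $z$ by $\delta_m-s(\theta_m,v(z))$. Also $\rho_m+p\cdot\theta_m\ge J(p)$. The returned value therefore lies in $[J(p),J(p)+\varepsilon)$, and every cut $m$ satisfies
$$\Gamma(\theta_m,p)\le\delta_m,\qquad 0\le s(\theta_m,v_m)\le\delta_m,\qquad\hat\theta_m\cdot(v_i-v_m)\ge\delta_m/\kappa\quad(i<m).\tag{2}$$
Finally, $\delta_m\le s(\theta_m,v(z_0))\le c(z_0)+2\lambda G\le3\lambda G$. Define
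$$L:=\lfloor\log_2(3\lambda G/\varepsilon)\rfloor+1.$$
Each cut then has a unique *scale* $t\in\{3\lambda G\,2^{-j}:0\le j<L\}$ with $t/2<\delta_m\le t$. All scales satisfy $t\ge\varepsilon$.

## IV. A Priori Iteration Bounds

### A. Algebraic structure of the constraints

*Definition 2:* The program has *type* $(D,\Delta)$ if there is a variety $V\subset\mathbb C^M$, of dimension between $1$ and $D$ and of degree at most $\Delta$, with the following property. For each $z\in\mathbb K$, some $\tilde v(z)\in V$ satisfies
$$|\hat\theta\cdot(\tilde v(z)-v(z))|\le\frac{\varepsilon}{26\kappa}\qquad\forall\theta\in\Theta.\tag{3}$$

An *additive noise model* has $X\subset\mathbb R^n$ and dynamics $x^+=f(x,a)+\xi$, possibly reduced modulo $2\pi$ in some coordinates. Here $f$ is measurable and the noise is i.i.d. with any law. The *Fourier basis of degree* $r\ge1$ consists of $\cos(j\cdot x)$ and $\sin(j\cdot x)$, with one $j$ from each pair $\pm j\in\{-r,\dots,r\}^n\setminus\{0\}$. Thus $k=(2r+1)^n-1$. Other periods are obtained by rescaling.

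*Proposition 3:*

1) An additive noise model with the Fourier basis of degree $r$ has type $(2n+q+1,(3nr)^{2n})$.
2) Let $\mathbb K=[-1,1]^{n'}$. Suppose that every $\mathsf L^\star u_i$ extends holomorphically, with modulus at most $B$, to the product of the open Bernstein ellipses of parameter $b>1$. Then the program has type $(n'+q+1,(n'R)^{n'})$ for an integer $R\le C_{n',b}\log(2+B\kappa\lambda/\varepsilon)$.
3) Every program (1) has type $(M,1)$.

*Proof:* For 1), put $\zeta_l=e^{\mathrm ix_l}$ and $\omega_l=e^{\mathrm if_l(x,a)}$. The operator $\mathsf L^\star$ maps $e^{\mathrm ij\cdot x}$ to $\zeta^j-\mathbb E[e^{\mathrm ij\cdot\xi}]\,\omega^j$. So the functions $\mathsf L^\star u_i$ are rational in the $2n$ variables $(\zeta,\omega)$. They have the common denominator $\prod_l(\zeta_l\omega_l)^r$ and numerators of degree at most $3nr$. Let $V_0\subset\mathbb C^k$ be the variety given by (F3). Then $V=V_0\times\mathbb C^{q+1}$ has the same degree and contains every $v(z)$.

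For 2), Cauchy's estimate bounds the Chebyshev coefficient of index $j$ of $\mathsf L^\star u_i$ by $2^{n'}Bb^{-\|j\|_1}$. Truncation at degree $R$ in each variable, with $R$ as stated, therefore has uniform error at most $\varepsilon/(26\kappa\lambda)$. Apply (F3) to the truncations and again take the product with $\mathbb C^{q+1}$.

For 3), take $V=\mathbb C^M$. ∎

In 1), the costs occupy free coordinates of $V$, and the drift only selects a point of $V_0$. This is why neither their regularity nor the dimension of $A$ matters.

### B. Perturbed programs

*Theorem 4:* Let the program have type $(D,\Delta)$, and let $0<\sigma\le G$. Let $p$ be uniformly distributed on $W:=p_0+[-\sigma,\sigma]^N$. Then there is a Borel function $\bar T$ with $T\le\bar T$ on $W$ and
$$\mathbb E\,\bar T(p)\le4\Delta\left(\frac{700\,\kappa M^3G}{\sigma}\right)^{2D}L.$$

*Proof:* See Appendices I and II. ∎

Proposition 3 now gives the following.

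*Corollary 5:* Consider an additive noise model with the Fourier basis of degree $r$, and let $p$ be as in Theorem 4. The expected number of cuts on $\mathsf D(p)$ is at most
$$4(3nr)^{2n}\left(\frac{700\,\kappa(k+q+1)^3G}{\sigma}\right)^{4n+2q+2}\log_2\frac{6\lambda G}{\varepsilon}.$$
For an arbitrary model and arbitrary bounded test functions, it is at most $4(700\kappa M^3G/\sigma)^{2M}\log_2(6\lambda G/\varepsilon)$.

*Remark 6 (Meaning of the perturbation):* Theorem 4 concerns the perturbed program, whose value is within $\lambda\sigma$ of $J(p_0)$. Perturbed programs arise as the unperturbed relaxations of nearby MCPs.

To see this, consider an additive noise model with the Fourier basis, and suppose that $[-\pi,\pi)^n\subset X$. For $b\in[-1/k,1/k]^k$, let $\nu_b$ have density $1+\sum_ib_iu_i$ with respect to the uniform law on this cube. Restart the system from $\nu_b$ with probability $\alpha$, so that the kernel becomes $Q_b=(1-\alpha)Q+\alpha\nu_b$. Then
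$$u_i-Q_bu_i=u_i-(1-\alpha)Qu_i-\alpha b_i/2.$$
The constants $\alpha b_i/2$ can be absorbed into $\rho$. The unperturbed program for $Q_b$ then becomes $\mathsf D(p)$ for $Q_0$, with $p=(\alpha b/2,-\ell)$. The proof of Proposition 3.1 applies to $Q_0$ as well. So Corollary 5, with $\sigma=\alpha/(2k)\le G$, bounds the average number of cuts over restart laws and constraint levels.

### C. Unperturbed programs

When the noise spreads over the state space, it can take the place of the perturbation.

*Assumption 7:*

(i) There is at most one constraint, and $\mathsf P$ has an optimizer $\mu^\star$ of finite cost.

(ii) There are $\alpha\in(0,1]$ and $\nu\in\mathcal P(X)$ with $Q(\cdot|z)\ge\alpha\nu$ for all $z\in\mathbb K$.

(iii) There is $\Lambda\ge1$ with $\sup_X|w|\le\Lambda\langle\nu,|w|\rangle$ for all $w\in\operatorname{span}\{1,u_1,\dots,u_k\}$.

For the Fourier basis and the uniform law $\nu$ on a period cube, (iii) holds with $\Lambda=k+1$. Indeed, each of the $k+1$ complex Fourier coefficients of $w$ has modulus at most $\langle\nu,|w|\rangle$.

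*Theorem 8:* Let the program have type $(D,\Delta)$, let Assumption 7 hold, and let $\varepsilon\ge J^\star-J(p_0)$. Then
$$T(p_0)\le2\Delta\left(\frac{300\,\kappa M^2\Lambda}{\alpha}\right)^{2D}L^2,$$
and the returned value is within $\varepsilon$ of $J^\star$.

*Proof:* See Appendix III. ∎

For an additive noise model with the Fourier basis and uniform $\nu$, the factor in front of $L^2$ is polynomial in $k$, $\kappa$ and $1/\alpha$ for fixed $n$. The restriction on $\varepsilon$ says that the second step is not asked to be more accurate than the first.

## V. Examples

### A. The LQG problem

The example of [1] has $n=1$, no constraint, and $k=2r$ Fourier functions. Its type is $(3,9r^2)$. With $z_0=(0,0)$ we can take $G=2$ and $\kappa=1$. Theorem 4 gives $O(k^{20}\sigma^{-6}L)$ expected cuts, with no truncation of $X=A=\mathbb R$.

Suppose instead that the action is restricted to a compact interval and the state is reduced modulo the period. The wrapped Gaussian density is bounded below, so Assumption 7 holds. Theorem 8 gives $O(k^{20}\alpha^{-6}L^2)$ cuts without perturbation, for $\varepsilon\ge J^\star-J(p_0)$.

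The exponents are not optimized, and the bounds are far above the counts observed in [1]. Their content is the manner of growth in $k$, $\lambda$ and $\varepsilon$.

### B. Adaptive versus sampled constraints

Take one state, $k=0$, $q=1$, $A=[0,1]$, $c=a^2$, $d=1-a$ and $\lambda=2$. Let $y=1-\ell$ be uniform on a subinterval of $(0,1)$ of length $2\sigma$. The optimal value is $y^2$.

Start from the actions $\{0,1\}$, with $\kappa=1$ and one action added per iteration. If $a_-<y<a_+$ are the selected actions nearest to $y$, then $\theta_m=a_-+a_+$ and the next cut is their midpoint. Almost surely $\delta_m=4^{-m}$, so there are $\lfloor\frac12\log_2(1/\varepsilon)\rfloor$ cuts for $\varepsilon\le1$. The dependence on $\varepsilon$ in Theorem 4 is therefore optimal.

For any finite set of actions $\{a_i\}$, the choice $\theta=2y$ shows that the finite LP has value at least $y^2+\min_i(a_i-y)^2$. A sample drawn independently of $y$ thus needs at least $\sigma/(2\sqrt\varepsilon)$ points to reach accuracy $\varepsilon$ with probability $1/2$. The perturbation does not give sampling a logarithmic bound.

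### C. A slow run without perturbation or minorization

The following is an adaptation of Nemirovski's example [10]. Let $x^+=x+a$ modulo $2\pi$, with $A=\{0,\pi\}$ and $c=a/\pi$. Take $q=0$, $\lambda=1$ and the test functions $(\cos x,\sin x)$. The constraints of (1) are
$$\rho\le0,\qquad\rho+2\theta\cdot(\cos x,\sin x)\le1\quad\forall x,$$
and $J^\star=J(p_0)=0$.

Start from a pair with $a=0$, and let $\varepsilon\le0.4$. For $1\le m\le\pi\sqrt{2/\varepsilon}$ put
$$x_m=m\sqrt{2\varepsilon},\qquad\rho_m=0,\qquad\theta_m=\tfrac{1+\varepsilon}{2}(\cos x_m,\sin x_m).$$
Since $\cos\varphi\le1/(1+\varphi^2/2)$ on $[0,\pi]$, this iterate satisfies the earlier cuts $(x_i,\pi)$, and so it is optimal in Step 2. Its most violated constraint is $(x_m,\pi)$, with $\delta_m=\varepsilon$. Hence $T(p_0)\ge\lfloor\pi\sqrt{2/\varepsilon}\rfloor$. A bound that is polylogarithmic in $1/\varepsilon$ and covers all runs thus needs a hypothesis beyond the type.

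## VI. Conclusions

We gave a priori bounds on the number of cuts in the adaptive scheme of [1]. For additive noise and Fourier test functions, with the state dimension and the number of constraints fixed, the smoothed number of cuts is polynomial in $k$ and $1/\sigma$ and logarithmic in $\lambda/\varepsilon$. Under Assumption 7, a similar bound with a squared logarithm holds without perturbation, down to the error of the relaxation.

It remains to find the true exponents of $k$ and $1/\sigma$. It would also be useful to know whether comparable bounds hold when inactive constraints are discarded, since both proofs use all earlier cuts.

## Appendix I: Volume of a Variety in a Ball

Let $V\subset\mathbb C^M$ be a variety of dimension $D\ge1$ and degree at most $\Delta$. Let $\mathcal E\subset\mathbb R^M$ be a compact set that spans $\mathbb R^M$. It defines a norm on $\mathbb C^M$,
$$\|w\|_{\mathcal E}:=\max_{a\in\mathcal E}|a\cdot w|,$$
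with open balls $B_{\mathcal E}(v,R)$. At a regular point $v\in V$, let $\tau_1,\dots,\tau_D$ be a unitary basis of the tangent space. Put
$$\mathcal J_{\mathcal E}(v):=\max_{a_1,\dots,a_D\in\mathcal E}\big|\det(a_i\cdot\tau_j)\big|^2,\qquad\operatorname{vol}_{\mathcal E}(S):=\int_{V\cap S}\mathcal J_{\mathcal E}(v)\,\mathrm dv.$$
These do not depend on the basis. The constants in the next lemma do not depend on $\mathcal E$.

*Lemma 9:* Let $c_0:=\pi^D\big/\big(D!\,M^D\binom MD\big)$. For all $R>0$,

1) $\operatorname{vol}_{\mathcal E}(B_{\mathcal E}(v_0,R))\ge c_0R^{2D}$ if $v_0\in V$;
2) $\operatorname{vol}_{\mathcal E}(B_{\mathcal E}(v_0,R))\le c_0\Delta(M^2R)^{2D}$ for every $v_0\in\mathbb C^M$.

*Proof:* As in Auerbach's lemma, choose $b_1,\dots,b_M\in\mathcal E$ maximizing $|\det(b_1,\dots,b_M)|$. By Cramer's rule, each $a\in\mathcal E$ is a combination of the $b_l$ with coefficients in $[-1,1]$. In the coordinates $\zeta_l(w)=b_l\cdot w$ we thus have
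$$\|\zeta(w)\|_\infty\le\|w\|_{\mathcal E}\le\sqrt M\,\|\zeta(w)\|_2.\tag{4}$$

For a $D$-element set $I\subset\{1,\dots,M\}$, let $\mathcal J_I:=|\det(b_l\cdot\tau_j)_{l\in I,\,j\le D}|^2$. This is the real Jacobian of $\zeta_I:V\to\mathbb C^D$. By the Cauchy–Binet formula, the real Jacobian of $\zeta$ on $V$ is $\sum_I\mathcal J_I$. Moreover,
$$\max_I\mathcal J_I\le\mathcal J_{\mathcal E}\le M^D\sum_I\mathcal J_I.\tag{5}$$
The left inequality holds because $b_l\in\mathcal E$. For the right one, let $C$ be the $D\times M$ matrix of coefficients of $a_1,\dots,a_D$. Cauchy–Binet and Cauchy–Schwarz give $|\det(a_i\cdot\tau_j)|^2\le\det(CC^\top)\sum_I\mathcal J_I$. Hadamard's inequality gives $\det(CC^\top)\le M^D$.

For 1), by (4) the image of the ball under $\zeta$ contains the Euclidean ball of radius $R/\sqrt M$ about $\zeta(v_0)$. By (F1) applied to $\zeta(V)$, the integral of $\sum_I\mathcal J_I$ over the part of $V$ in the ball is at least $\pi^DR^{2D}/(D!M^D)$. Now use the left side of (5).

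For 2), by (4) the map $\zeta_I$ sends the ball into a polydisc of volume $(\pi R^2)^D$. A point with $\mathcal J_I\ne0$ is isolated in its fiber of $\zeta_I$, so by (F2) each fiber has at most $\Delta$ such points. The area formula bounds the integral of $\mathcal J_I$ by $\Delta(\pi R^2)^D$. By (5), the volume is at most
$$M^D\binom MD\Delta\pi^DR^{2D}=c_0\Delta\,D!\binom MD^2M^{2D}R^{2D}\le c_0\Delta(M^2R)^{2D}.\qquad∎$$

The bounds in both theorems increase with $D$. In their proofs we may therefore assume that the variety of Definition 2 has dimension exactly $D$.

## Appendix II: Proof of Theorem 4

Fix a scale $t$ and put
$$h:=\frac1{13\kappa},\qquad\eta:=\frac{\sigma}{4NG}\le\frac14.$$
To each right-hand side $y\in\mathbb R^N$ we attach a weight and a norm,
$$H_y(\theta):=\Gamma(\theta,y)+2t,\qquad\mathcal E(y):=\{\hat\theta/H_y(\theta):\theta\in\Theta\}.$$
The set $\mathcal E(y)$ is compact. It spans $\mathbb R^M$ because $\Theta$ contains $0$ and $\lambda e_1,\dots,\lambda e_N$.

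For $v\in\mathbb C^M$, let $v^\flat\in\mathbb R^N$ be the real part of its first $N$ coordinates. Define the moved right-hand side
$$p_v:=(1-\eta)p+\eta v^\flat,\qquad\bar p_v:=(p_v,J(p_v)).$$

Now fix $p\in W$ and a run on $\mathsf D(p)$. To each cut $m$ of scale $t$ we attach
$$E_m(\theta):=\Gamma(\theta,p)+s(\theta,v_m)+t,\qquad\mathcal E_m:=\{\hat\theta/E_m(\theta):\theta\in\Theta\},\qquad U_m:=B_{\mathcal E_m}(v_m,h).$$
We have $E_m\ge t$ on $\Theta$, and $E_m(\theta_m)\le3t$ by (2).

*Lemma 10:* The balls $U_m$ of scale $t$ are pairwise disjoint. Every $v\in U_m$ satisfies

(a) $\|v^\flat-p_0\|_\infty\le4G$;

(b) $H_{p_v}\le3E_m$ on $\Theta$;

(c) $\|v-\bar p_v\|_{\mathcal E(p_v)}<2/\eta$.

*Proof:* Suppose that $U_i$ and $U_m$ meet, where $i<m$. Put
$$\chi:=\hat\theta_m\cdot(v_i-v_m)=E_i(\theta_m)-E_m(\theta_m).$$
By (2), $\chi>t/(2\kappa)$. The triangle inequality through a common point gives
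$$\chi<h\big(E_i(\theta_m)+E_m(\theta_m)\big)\le h(\chi+6t).$$
Hence $\chi<6t/(13\kappa-1)\le t/(2\kappa)$, a contradiction.

For (a), note that $\|g(z)-p\|_\infty\le2G$ and $\|g(z)-g(z_m)\|_\infty\le2G$ for all $z$. So $\Gamma(\cdot,p)$ and $s(\cdot,v_m)$ are both $2G$-Lipschitz for $\|\cdot\|_1$. This gives $E_m\le3t+8\lambda G\le17\lambda G$ on $\Theta$. Test $v-v_m$ with $\theta=0$ and $\theta=\lambda e_l$. Each of its first $N$ coordinates then has modulus at most $34hG<3G$, and (a) follows.

For (b) and (c), consider the function
$$Y(\theta):=(1-\eta)\Gamma(\theta,p)+\eta\operatorname{Re}s(\theta,v).$$
Both $Y(\theta)$ and $\Gamma(\theta,p_v)$ equal $-p_v\cdot\theta-F(\theta)$ plus a constant. Since $\Gamma(\cdot,p_v)$ has minimum zero on $\Theta$,
$$H_{p_v}=Y-\min_\Theta Y+2t.\tag{6}$$
Because $v\in U_m$,
$$\big|Y-(1-\eta)\Gamma(\cdot,p)-\eta s(\cdot,v_m)\big|\le\eta hE_m.\tag{7}$$
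The functions $\Gamma(\cdot,p)$ and $s(\cdot,v_m)$ are nonnegative and sum to $E_m-t$. As $\eta\le1-\eta$, inequality (7) yields
$$\eta(1-h)E_m-\eta t\le Y\le E_m-(1-\eta)t.$$
The left side gives $\min Y\ge-\eta ht$. Evaluating (7) at $\theta_m$ and using (2) gives $\min Y\le t+3\eta ht$. Insert these bounds in (6). Since $\eta+3\eta h\le1$ and $t\le E_m$, we obtain
$$\eta(1-h)E_m\le H_{p_v}\le E_m+(1+\eta+\eta h)t\le3E_m.$$
This proves (b). Finally, for all $\theta\in\Theta$,
$$|\hat\theta\cdot(v-\bar p_v)|=|s(\theta,v)-\Gamma(\theta,p_v)|\le(1+h)E_m(\theta)+H_{p_v}(\theta)\le\Big(\frac7{6\eta}+1\Big)H_{p_v}(\theta).$$
The last factor is less than $2/\eta$, which proves (c). ∎

*Proof of Theorem 4:* For $y\in\mathbb R^N$ and regular $v\in V$, define the Borel function
$$\Phi(y,v):=\mathcal J_{\mathcal E(y)}(v)\;\mathbf 1\big\{\|v-\bar y\|_{\mathcal E(y)}<2/\eta\big\}\;\mathbf 1\big\{\|v^\flat-p_0\|_\infty\le4G\big\}.$$
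It does not depend on the run. By Lemma 9.2,
$$\int_V\Phi(y,v)\,\mathrm dv\le c_0\Delta(2M^2/\eta)^{2D}\qquad\forall y\in\mathbb R^N.\tag{8}$$

We first bound the number of cuts by an integral. Let $m$ be a cut of scale $t$, and let $v\in V\cap U_m$ be regular. By Lemma 10, both indicators in $\Phi(p_v,v)$ equal one, and
$$\Phi(p_v,v)\ge3^{-2D}\mathcal J_{\mathcal E_m}(v).$$
By (3) and $E_m\ge t\ge\varepsilon$, the point $\tilde v(z_m)\in V$ is within $h/2$ of $v_m$ in the norm $\|\cdot\|_{\mathcal E_m}$. So $U_m$ contains a ball of radius $h/2$ centered on $V$, and Lemma 9.1 gives
$$\int_{V\cap U_m}\Phi(p_v,v)\,\mathrm dv\ge c_0(h/6)^{2D}.$$
The balls are disjoint. In every run on $\mathsf D(p)$, the number of cuts of scale $t$ is therefore at most
$$\bar T_t(p):=c_0^{-1}(6/h)^{2D}\int_V\Phi(p_v,v)\,\mathrm dv.$$

We now average over $p$. Fix $v$ with $\|v^\flat-p_0\|_\infty\le4G$. The map $p\mapsto p_v$ is a homothety with Jacobian $(1-\eta)^N$. It sends $W$ into the cube $W'$ with center $p_0$ and half-side
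$$(1-\eta)\sigma+4\eta G=(1-\eta)\sigma+\sigma/N.$$
This cube does not depend on $v$. Tonelli's theorem and the substitution $y=p_v$ give
$$\frac1{|W|}\int_W\int_V\Phi(p_v,v)\,\mathrm dv\,\mathrm dp\le\frac1{(1-\eta)^N|W|}\int_{W'}\int_V\Phi(y,v)\,\mathrm dv\,\mathrm dy.$$
Moreover,
$$\frac{|W'|}{(1-\eta)^N|W|}=\Big(1+\frac1{N(1-\eta)}\Big)^N\le e^{4/3}<4.$$
Together with (8), this yields
$$\mathbb E\,\bar T_t(p)\le4\Delta\Big(\frac{12M^2}{h\eta}\Big)^{2D}=4\Delta\Big(\frac{624\,\kappa NM^2G}{\sigma}\Big)^{2D}.$$
Take $\bar T$ to be the sum of $\bar T_t$ over the $L$ scales. ∎

## Appendix III: Proof of Theorem 8

Let $\gamma(\theta)\ge0$ be the last coordinate of $\theta$ if $q=1$. If $q=0$, read $\gamma$, $d$ and $\ell$ as zero. Put
$$v^\star:=(p_0,J^\star),\qquad\Gamma^\star(\theta):=s(\theta,v^\star)=\Gamma(\theta,p_0)+J^\star-J(p_0).$$
The function $\Gamma^\star$ is convex. Since $\mu^\star$ is feasible for $\mathsf P$,
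$$0\le\langle\mu^\star,s(\theta,v(\cdot))\rangle=J^\star+\gamma(\theta)\langle\mu^\star,d\rangle-F(\theta)\le\Gamma^\star(\theta)\qquad\forall\theta\in\Theta.\tag{9}$$
Minimizing over $\theta$ shows that $J^\star\ge J(p_0)$. Thus $J^\star$ and the returned value both lie in $[J(p_0),J(p_0)+\varepsilon]$, which proves the accuracy claim.

The next lemma shows that a nearly optimal dual point is almost determined by its constraint multiplier.

*Lemma 11:* Let $\theta,\theta'\in\Theta$ satisfy $\gamma(\theta)=\gamma(\theta')$. Then
$$|(\theta-\theta')\cdot(g(z)-p_0)|\le\frac{4\Lambda}{\alpha}\big(\Gamma^\star(\theta)+\Gamma^\star(\theta')\big)\qquad\forall z\in\mathbb K.$$

*Proof:* Let $w$ be $\sum_{i\le k}(\theta_i-\theta_i')u_i$ minus its $\nu$-mean. The left side equals $|\mathsf L^\star w(z)|$. The function $\mathsf L^\star w$ has $\mu^\star$-mean zero and differs by a constant from $s(\theta',v(\cdot))-s(\theta,v(\cdot))$. Hence (9) gives
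$$\langle\mu^\star,|\mathsf L^\star w|\rangle\le2\big(\Gamma^\star(\theta)+\Gamma^\star(\theta')\big).$$

Disintegrate $\mu^\star$ as $\mu_X(\mathrm dx)\pi(\mathrm da|x)$ and put $P(x,\cdot):=\int Q(\cdot|x,a)\,\pi(\mathrm da|x)$. On the exceptional $\mu_X$-null set put $P(x,\cdot):=\nu$. Then $P=\alpha\nu+S$ for a nonnegative kernel $S$ of total mass $1-\alpha$. Since $\mu_XP=\mu_X$, we have $\mu_X=\alpha\sum_{j\ge0}\nu S^j$.

Let $\psi:=w-Pw=w-Sw$. Then $w=\sum_{j\ge0}S^j\psi$, and Jensen's inequality gives
$$\langle\nu,|w|\rangle\le\sum_{j\ge0}\langle\nu S^j,|\psi|\rangle=\frac1\alpha\langle\mu_X,|\psi|\rangle\le\frac1\alpha\langle\mu^\star,|\mathsf L^\star w|\rangle.$$
The claim follows from $|\mathsf L^\star w|\le2\sup|w|\le2\Lambda\langle\nu,|w|\rangle$. ∎

*Proof of Theorem 8:* Fix a run and a scale $t$, and consider any nonempty finite set of cuts of that scale. All indices $i,j,m$ below belong to this set. By (2) and the hypothesis on $\varepsilon$, we have $\Gamma^\star(\theta_j)\le2t$.

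Let $\theta^-$ and $\theta^+$ be iterates in the set with the least and the greatest $\gamma$. Put $\theta(\tau):=(1-\tau)\theta^-+\tau\theta^+$ for $\tau\in[0,1]$. By convexity, $\Gamma^\star(\theta(\tau))\le2t$. Choose $\tau_j\in[0,1]$ with $\gamma(\theta(\tau_j))=\gamma(\theta_j)$, and define the affine functions
$$a_m(\theta):=\hat\theta\cdot(v_m-v^\star)=s(\theta,v_m)-\Gamma^\star(\theta),\qquad b_m(\tau):=a_m(\theta(\tau))+2t.$$
With $K:=16\Lambda/\alpha$, Lemma 11 gives
$$|a_m(\theta_j)-a_m(\theta(\tau_j))|\le Kt.\tag{10}$$
The function $b_m$ is nonnegative on $[0,1]$, and its slope has modulus at most $2\lambda G$. Since $a_m(\theta_m)\le t$, inequality (10) gives $b_m(\tau_m)\le(3+K)t$.

Divide $[0,1]$ into $2L$ intervals at the points $2^{-l}$ and $1-2^{-l}$, $1\le l\le L$. Group the cuts according to the interval that contains $\tau_j$. On each of the two outer intervals, $b_m$ varies by at most $2\lambda G\,2^{-L}<\varepsilon\le t$. Any two points $\tau,\tau'$ of another interval satisfy $\tau\le2\tau'$ and $1-\tau\le2(1-\tau')$. Since $b_m(\tau)=(1-\tau)b_m(0)+\tau b_m(1)$, this gives $b_m(\tau)\le2b_m(\tau')$.

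In either case, $b_m(\tau_j)\le(6+2K)t$ for $j$ and $m$ in the same group. By (10),
$$-2t\le a_m(\theta_j)\le(4+3K)t\le52\Lambda t/\alpha.\tag{11}$$

Fix a nonempty group. Let $\mathcal E$ consist of the vectors $\hat\theta_j/t$ of this group, together with small positive multiples of the unit vectors of $\mathbb R^M$, so that $\mathcal E$ spans. If the multiples are small enough, then (11), (3) and (2) give, for $i\ne m$ in the group,
$$\|v_m-v^\star\|_{\mathcal E}\le\frac{52\Lambda}{\alpha},\qquad\|\tilde v(z_m)-v_m\|_{\mathcal E}\le\frac1{26\kappa},\qquad\|v_i-v_m\|_{\mathcal E}>\frac1{2\kappa}.$$
The balls $B_{\mathcal E}(\tilde v(z_m),1/(5\kappa))$ are therefore disjoint, centered on $V$, and contained in $B_{\mathcal E}(v^\star,53\Lambda/\alpha)$. By Lemma 9, the group has at most $\Delta(265\kappa M^2\Lambda/\alpha)^{2D}$ members. There are at most $2L$ groups at each of the $L$ scales, which proves the bound. ∎
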